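# A Short Proof of a Corrected Limit Theorem for Smoothing Splines in Varying Coefficient Models With Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Rice, and Wu (2001) stated a pointwise normal limit for componentwise smoothing splines in the model $Y(t)=\mathbf X^T\boldsymbol\beta(t)+\epsilon(t)$, observed repeatedly at fixed times. We replace the Green's function analysis in their proof by one energy inequality, which shows that the spline weight function is uniformly close to an explicit kernel. At an interior point and under their assumptions, with the moment bound read uniformly in time, this reduces the estimator to an explicit sum of independent variables. Their theorem is false as printed: the variance constant $1/(4\sqrt2)$ should be $3/(8\sqrt2)$, and the assumptions do not control how the times are shared among subjects. We prove a corrected theorem, reading their covariance condition as a joint limit and adding a local design condition that is automatic when the numbers of measurements per subject are bounded. In that setting we determine exactly when their form of the variance is valid. Counterexamples show that the corrections are needed.

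KEY WORDS: Central limit theorem; Energy inequality; Equivalent kernel; Longitudinal data; Penalized least squares.

## 1. INTRODUCTION

In a longitudinal study, subject $i$, $1\le i\le n$, supplies a covariate vector $\mathbf X_i=(X_i^{(0)},\dots,X_i^{(k)})^T$ and responses at times $t_{i1},\dots,t_{im_i}\in[0,1]$. There are $N=\sum_i m_i$ responses in all. With time-independent covariates, the varying coefficient model of Hoover, Rice, Wu, and Yang (1998) reads

$$Y_{ij}=\mathbf X_i^T\boldsymbol\beta(t_{ij})+\epsilon_i(t_{ij}),\qquad \boldsymbol\beta=(\beta_0,\dots,\beta_k)^T. \tag{1}$$

The pairs $(\mathbf X_i,\epsilon_i)$ are independent copies of $(\mathbf X,\epsilon)$, where $\epsilon$ is a centered process independent of $\mathbf X$. Chiang, Rice, and Wu (2001), hereafter CRW, estimated each $\beta_r$ by its own smoothing spline. Their main result, Theorem 3.1, asserts that this estimator is asymptotically normal with explicit bias and variance.

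The difficulty in such results is that the spline weights are defined only implicitly. Silverman (1984) identified their limiting shape, and Messer (1991), Nychka (1995), and Abramovich and Grinshtein (1999) refined the approximation. CRW followed Nychka. They solved for the 16 coefficients of the Green's function of a uniform design, changed variables, and summed two operator series with exponential bounds, citing Nychka for several steps. Wang, Du, and Shen (2013) obtained a normal limit for independent observations, also through a Green's function. Eggermont and LaRiccia (2006a,b) used Hilbert space arguments together with bounds on the exact Green's function. Shang and Cheng (2013) used eigenfunction expansions and empirical processes, an approach that Zhang, Sang, and Qin (2023) applied to sparse functional data.

In this article we substitute an explicit kernel into the equation defining the spline weights and bound the residual. The resulting argument has three features. First, it is short and self-contained. It needs no Green's function for the boundary value problem, no series or eigenfunctions, and no decay estimate for the spline weights. Second, the reduction to a kernel sum (Theorem 1) holds under the CRW assumptions as read in Section 3.1, and in fact under a weaker condition on the design discrepancy. Third, it shows what the limit theorem should say. The printed statement cannot be proved, because it is false. Theorem 2 corrects the constant and adds a condition on how the times near the point of estimation are shared among subjects.

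Most ingredients are borrowed. The kernel $K$ below, the variational description of the weights, and the idea of freezing the design density are from Silverman (1984). The scaled norm and the comparison of design sums with integrals are as in Cox (1984) and Eggermont and LaRiccia (2006b), who also use the reproducing property to express the bias. Bounding an error by its residual is the argument behind the Céa and Strang lemmas for finite elements (Ciarlet 1978). Our contribution is to apply it to Silverman's kernel plus one perturbation term. The error then tends to zero uniformly, and this one fact controls both the bias and the effect of within-subject dependence on the remainder.

Section 2 defines the estimator, and Section 3 states the results. Section 4 treats particular designs, including the counterexamples. Appendixes A and B contain the entire proof of the main theorems, and Appendix C contains the proofs for Section 4.

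## 2. ESTIMATION PROCEDURE

Fix $r\in\{0,\dots,k\}$ and $t\in(0,1)$. Suppose that $\Sigma=E(\mathbf X\mathbf X^T)$ is invertible, and put $\hat\Sigma=n^{-1}\sum_i\mathbf X_i\mathbf X_i^T$. Let $U$, $U_i$, and $\hat U_i$ be the coordinates with index $r$ of $\Sigma^{-1}\mathbf X$, $\Sigma^{-1}\mathbf X_i$, and $\hat\Sigma^{-1}\mathbf X_i$. The definition of $\hat U_i$ for singular $\hat\Sigma$ is immaterial, since the probability of that event tends to zero. By (1), the variables

$$\eta_{ij}=U_iY_{ij}-\beta_r(t_{ij})$$

have mean zero.

Let $\mathcal H$ consist of the functions $g$ on $[0,1]$ with $g'$ absolutely continuous and $g''\in L^2$. The CRW estimator $\hat\beta_r$, with equal weights and smoothing parameter $\lambda>0$, minimizes

$$\frac1N\sum_{i,j}\{\hat U_iY_{ij}-g(t_{ij})\}^2+\lambda\int_0^1(g'')^2\,ds$$

over $\mathcal H$. Write $F_N$ for the empirical distribution function of all $N$ times, and set

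$$Q(g_1,g_2)=\int g_1g_2\,dF_N+\lambda\int_0^1g_1''g_2''\,ds .$$

Appendix A shows that, under the assumptions below and for large $n$, $(\mathcal H,Q)$ is a Hilbert space with continuous point evaluations. Hence there is a unique nonrandom $S\in\mathcal H$ such that

$$Q(S,g)=g(t)\qquad\text{for all }g\in\mathcal H. \tag{2}$$

The minimizer is characterized by $Q(\hat\beta_r,g)=N^{-1}\sum_{i,j}g(t_{ij})\hat U_iY_{ij}$ for all $g\in\mathcal H$. Taking $g=S$ gives

$$\hat\beta_r(t)=\frac1N\sum_{i,j}S(t_{ij})\hat U_iY_{ij}. \tag{3}$$

## 3. ASYMPTOTIC PROPERTIES

### 3.1 Assumptions

Put $h=\lambda^{1/4}$. Limits are taken as $n\to\infty$, and the $m_i$, $t_{ij}$, and $\lambda$ may depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $\|\cdot\|_p$ is the norm of $L^p[0,1]$.

**H1.** The times are nonrandom. The distribution function $F$ has a positive density $f\in C^2[0,1]$. We write $D_N=\sup_s|F_N(s)-F(s)|$.

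**H2.** The curves $\beta_l$ are continuous. Moreover, $\beta_r\in C^4[0,1]$, and $\beta_r''$ and $\beta_r'''$ vanish at 0 and 1.

**H3.** For some $\delta>0$, $E|\mathbf X|^{4+\delta}<\infty$ and $\sup_sE|\epsilon(s)|^{2+\delta}<\infty$.

**H4.** The parameter $\lambda$ is nonrandom, $h\to0$, and $D_N=o(h^2)$. For finite constants $\lambda_0$ and $a_0$,

$$N^{1/2}\lambda^{9/8}\to\lambda_0,\qquad \frac hN\sum_im_i^2\to a_0,\qquad Nn^{-9/8}\to0 .$$

**H5.** The times of any one subject are distinct. As $s,s'\to t$ with $s\ne s'$, we have $E\epsilon(s)^2\to\sigma^2(t)$ and $E\{\epsilon(s)\epsilon(s')\}\to\rho_\epsilon(t)$.

Conditions H3 and H5 are CRW's A3 and A5. Those are worded pointwise, and we read them in the uniform and joint senses in which the CRW proof uses them. Conditions H1, H2, and H4 follow from the other hypotheses of the CRW theorem, which requires $D_N=o(h^5)$. Since $D_N\ge1/(2N)$, H4 implies $Nh\to\infty$.

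### 3.2 Equivalent Kernel

Define

$$K(u)=\frac{e^{-|u|/\sqrt2}}{2\sqrt2}\Big(\cos\frac u{\sqrt2}+\sin\frac{|u|}{\sqrt2}\Big),\qquad L(u)=-\int_{\mathbb R}K(u-v)\,vK(v)\,dv .$$

Differentiation shows that $K\in C^2(\mathbb R)$, that $K^{(4)}+K=0$ away from 0, and that $K'''(0\pm)=\pm1/2$. Thus $K^{(4)}+K$ is the unit point mass at 0. It follows that $\int K=1$, and that $L\in C^4(\mathbb R)$ satisfies

$$L^{(4)}(u)+L(u)=-uK(u). \tag{4}$$

Also,

$$c_K:=\int K^2=\frac{\sqrt2}4\int_0^\infty e^{-2x}(1+\sin2x)\,dx=\frac3{8\sqrt2}. \tag{5}$$

With $h_t=\{\lambda/f(t)\}^{1/4}$ and $\theta=h_tf'(t)/f(t)$, our kernel is

$$\kappa(s)=\frac{K(u)+\theta L(u)}{f(t)h_t},\qquad u=\frac{s-t}{h_t}.$$

The derivatives of $K$ of orders 0 to 3 are $O(e^{-|u|/2})$. So are those of $L$, because $e^{-|u-v|/2}\le e^{-|u|/2}e^{|v|/2}$ and $\int e^{|v|/2}|vK(v)|\,dv<\infty$. Therefore, for $s\ne t$,

$$|\kappa^{(\nu)}(s)|\le Ch^{-\nu-1}\psi(s),\quad 0\le\nu\le3,\qquad\text{where }\psi(s)=e^{-|s-t|/(2h_t)}. \tag{6}$$

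For any continuous $\phi$, substituting $s=t+h_tu$ and using dominated convergence gives

$$\int_0^1\kappa\phi\,ds\to\frac{\phi(t)}{f(t)},\qquad h\int\kappa^2\,dF\to c_Kf(t)^{-3/4}. \tag{7}$$

**Lemma 1.** *Suppose that H1 holds, $h\to0$, and $D_N=o(h^2)$. Then, for large $n$,*

$$\|S-\kappa\|_\infty\le C(h+D_Nh^{-2})\to0 .$$

*Remark 1.* The term $\theta L$ contributes $f'(t)f(t)^{-2}L(u)$ to $\kappa$. Thus the lemma would fail with $K$ alone whenever $f'(t)\ne0$.

### 3.3 Asymptotic Distributions

Let $w_{ij}=(h/N)^{1/2}\kappa(t_{ij})$ and $b_r(t)=-\beta_r^{(4)}(t)/f(t)$.

**Theorem 1.** *Under H1–H4,*

$$(Nh)^{1/2}\{\hat\beta_r(t)-\beta_r(t)\}=\lambda_0b_r(t)+T_n+o_p(1),\qquad T_n=\sum_{i=1}^n\sum_{j=1}^{m_i}w_{ij}\eta_{ij}.$$

The spline therefore has a limit law exactly when $T_n$ has one, and $T_n$ is an explicit sum over independent subjects. To describe its law, put

$$M^{(0)}(s,s')=\operatorname{cov}\{U\mathbf X^T\boldsymbol\beta(s),\,U\mathbf X^T\boldsymbol\beta(s')\},$$

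$$M^{(1)}=M^{(0)}(t,t)+\sigma^2(t)EU^2,\qquad M^{(2)}=M^{(0)}(t,t)+\rho_\epsilon(t)EU^2 .$$

These are CRW's quantities. Here $EU^2$ is the diagonal entry of $\Sigma^{-1}$ belonging to $X^{(r)}$, which they write as $e_{rr}$. The sharing of times among subjects enters through

$$B_i=\sum_j|w_{ij}|,\qquad a_n=\sum_i\sum_{j\ne j'}w_{ij}w_{ij'} .$$

We add one condition on the design.

**H6.** $\sum_iB_i^2=O(1)$ and $\max_iB_i\to0$.

**Theorem 2.** *Assume H1–H6. If $a_n\to a$, then*

$$(N\lambda^{1/4})^{1/2}\{\hat\beta_r(t)-\beta_r(t)\}\longrightarrow \mathrm N\Big(\lambda_0b_r(t),\ \frac3{8\sqrt2}f(t)^{-3/4}M^{(1)}+aM^{(2)}\Big) \tag{8}$$

*in distribution. Whether or not $a_n$ converges, (8) holds with $a=a_0$ if and only if $(a_n-a_0)M^{(2)}\to0$.*

*Remark 2.* CRW assert (8) with $a=a_0$, with $1/(4\sqrt2)$ in place of $3/(8\sqrt2)$, and without H6 or any condition on $a_n$. Their constant is what (5) gives if $\sin 2x$ is omitted; the value $\int K^2$ agrees with Corollary 1 of Wang et al. (2013). The proof of their Lemma C.3 also replaces a sum over within-subject pairs by an integral against $f(s)f(s')$, and it asserts Lindeberg's condition. Neither step follows from assumptions on the pooled times and the $m_i$. The conditions $a_n\to a_0$ and H6 supply these two steps.

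*Remark 3.* We do not treat the separate conditional risk expansion in CRW's Theorem 3.2, which also needs correction. Take $\epsilon\equiv0$, $m_i=1$, and $M^{(0)}(t,t)>0$ in Theorem 2. The conditional risk is then the squared error itself. Multiplied by $Nh$, it converges to the square of a nondegenerate normal variable rather than to a constant.

## 4. APPLICATION TO PARTICULAR DESIGNS

### 4.1 Designs for Which the CRW Form Is Valid

Let $P(x,y)$ count the triples $(i,j,j')$ with $j\ne j'$, $t_{ij}\le x$, and $t_{ij'}\le y$. Put $P=P(1,1)=\sum_im_i(m_i-1)$.

**Proposition 1.**

(a) *Assume H1–H5. If the $m_i$ are uniformly bounded, then H6 holds and $a_0=0$. If also any two times of the same subject are at least $\Delta_n$ apart, where $\Delta_n/h\to\infty$, then (8) holds with $a=0$.*

(b) *Assume H1–H5 and $\max_iB_i\to0$. If $\sup_{x,y}|P(x,y)-PF(x)F(y)|=o(Nh)$, then (8) holds with $a=a_0$.*

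(c) *Let the $m_i$ be nonrandom, and let the times be independent draws from $f$, independent of the $(\mathbf X_i,\epsilon_i)$. Assume the remaining parts of H1–H5, with $D_N=o(h^2)$ replaced by $Nh^4\to\infty$. If $\max_im_i^2=o(N/h)$, then (8) holds with $a=a_0$.*

Part (b) makes explicit the equidistribution of pairs on which the CRW calculation relies. Part (c) lies outside their assumptions: for random times, $D_N=o_p(h^5)$ would require $Nh^{10}\to\infty$, whereas $Nh^9$ is bounded. Zhang and Wang (2016) obtained variance formulas of the same type for local linear smoothers with random times.

### 4.2 Counterexamples

Consider the model with $k=0$, $X\equiv1$, $\beta_0\equiv0$, and $\epsilon_i(s)\equiv\zeta_i$, where the $\zeta_i$ are independent symmetric signs. Here $M^{(1)}=M^{(2)}=1$. Put $W_i=\sum_jw_{ij}$.

**Proposition 2.** *In this model, under H1 and H4, $(Nh)^{1/2}\hat\beta_0(t)$ converges in distribution to $\mathrm N(0,v)$ if and only if $\sum_iW_i^2\to v$ and $\max_i|W_i|\to0$.*

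Thus H6, with $|\sum_jw_{ij}|$ in place of $\sum_j|w_{ij}|$, is necessary for a normal limit in this model. By symmetry, any such limit is centered.

In the following examples, $f\equiv1$, $t=1/2$, and $h=n^{-1/8}$. Both have $D_N\le2/N=o(h^5)$ and $Nh^9=Nn^{-9/8}\to0$. They satisfy every hypothesis of the CRW theorem.

*Example 1.* Let $m_i=m\le\log n$ and $t_{ij}=\{(i-1)m+j\}/N$. Then $a_0=0$, so the printed variance is $1/(4\sqrt2)$ for every $m$. By (6),

$$W_i=m(h/N)^{1/2}\{\kappa(i/n)+O(n^{-1}h^{-2})\}.$$

Hence $\max_i|W_i|\to0$ and $\sum_iW_i^2=m\{c_K+o(1)\}$. For fixed $m$, the limit is $\mathrm N(0,mc_K)$. The case $m=1$ refutes the printed constant, and comparison with $m=2$ shows that no other constant repairs the statement. For $m=\lfloor\log n\rfloor$, the first half of H6 fails and there is no normal limit.

*Example 2.* Let $m_1=\lceil(n/h)^{1/2}\rceil$ and $t_{1j}=j/m_1$. For $i\ge2$, let $m_i=1$ and $t_{i1}=(i-1)/(n-1)$. Then $N/n\to1$ and $a_0=1$. Since $m_1h\to\infty$,

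$$W_1=(h/N)^{1/2}m_1\Big\{\int_0^1\kappa\,ds+O\big((m_1h)^{-1}\big)\Big\}\to1 .$$

The second half of H6 fails and there is no normal limit, although $\max_im_i/N\to0$.

## APPENDIX A: PROOF OF LEMMA 1

Put $\|g\|_h^2=\|g\|_2^2+h^4\|g''\|_2^2$, where $h\le1$.

*Step 1: Two elementary inequalities.* A function $g\in\mathcal H$ differs from $g(0)+g'(0)s$ by a function of $C^1$ norm at most $2\|g''\|_2$. All norms on the affine functions are equivalent, so $\sup\{g^2+(g')^2\}\le C\int_0^1\{g^2+(g'')^2\}$. Rescaling to an interval $J$ of length between $h/2$ and $h$ gives

$$h\sup_J\{g^2+h^2(g')^2\}\le C\int_J\{g^2+h^4(g'')^2\}.$$

Summing over a partition of $[0,1]$ into such intervals yields

$$h\|g'\|_2+h^{1/2}\|g\|_\infty+h^{3/2}\|g'\|_\infty\le C\|g\|_h. \tag{A.1}$$

For absolutely continuous $\phi$, integration by parts gives

$$\Big|\int\phi\,d(F_N-F)\Big|\le D_N\|\phi'\|_1. \tag{A.2}$$

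Taking $\phi=g_1g_2$ and using the Cauchy–Schwarz inequality and (A.1), we get

$$\Big|\int g_1g_2\,d(F_N-F)\Big|\le CD_Nh^{-1}\|g_1\|_h\|g_2\|_h. \tag{A.3}$$

Since $f$ is bounded above and away from zero, and $D_N/h\to0$, it follows that for large $n$

$$c\|g\|_h^2\le Q(g,g)\le C\|g\|_h^2. \tag{A.4}$$

Together with (A.1), this proves the Hilbert space assertion of Section 2.

*Step 2: The residual of $\kappa$.* Taylor's theorem gives $f(s)=f(t)\{1+\theta u+q(s)\}$ with $|q(s)|\le Ch^2u^2$. Put $K_\theta=K+\theta L$. By (4), $K_\theta^{(4)}+K_\theta=-\theta uK$ for $u\ne0$. Hence, for $s\ne t$,

$$R:=\lambda\kappa^{(4)}+f\kappa=h_t^{-1}\{K_\theta^{(4)}+(1+\theta u+q)K_\theta\}=h_t^{-1}\{\theta^2uL+qK_\theta\}.$$

Because $\theta=O(h)$, we have $|R|\le Ch(1+u^2)e^{-|u|/2}$, and so $\|R\|_2\le Ch^{3/2}$.

The function $\kappa$ is $C^2$, and $\lambda\kappa'''$ jumps by 1 at $t$. Integrating by parts twice on each of $[0,t]$ and $[t,1]$ gives, for $g\in\mathcal H$,

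$$Q(\kappa,g)-g(t)=\int_0^1Rg\,ds+\int\kappa g\,d(F_N-F)+\lambda\big[\kappa''g'-\kappa'''g\big]_0^1. \tag{A.5}$$

The first term on the right is at most $Ch^{3/2}\|g\|_h$ in absolute value. By (6), $\|\kappa\|_h\le Ch^{-1/2}$, so (A.3) bounds the second by $CD_Nh^{-3/2}\|g\|_h$. Since $t$ is interior, (6) and (A.1) bound the third by $Ch^{-1/2}e^{-c/h}\|g\|_h\le Ch^{3/2}\|g\|_h$.

*Step 3: The energy inequality.* By (2), the left side of (A.5) equals $Q(\kappa-S,g)$. Choose $g=\kappa-S$ and apply (A.4):

$$c\|\kappa-S\|_h^2\le C(h^{3/2}+D_Nh^{-3/2})\|\kappa-S\|_h .$$

Thus $\|\kappa-S\|_h\le C(h^{3/2}+D_Nh^{-3/2})$, and (A.1) gives the lemma. ∎

## APPENDIX B: PROOFS OF MAIN THEOREMS

Let $p=2+\delta/2$. By H2, H3, and the independence of $\mathbf X$ and $\epsilon$, both $E|\eta_{ij}|^p$ and $E|\mathbf X_iY_{ij}|$ are uniformly bounded. From (A.2), (A.3), and (7),

$$\int\psi\,dF_N\le Ch,\qquad \sum_{i,j}w_{ij}^2=h\int\kappa^2\,dF+O(D_N/h)\to c_Kf(t)^{-3/4}. \tag{B.1}$$

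*Proof of Theorem 1.* By (3), $\hat\beta_r(t)-\beta_r(t)=(Nh)^{-1/2}T_n+I_1+I_2+I_3$, where

$$I_1=\int S\beta_r\,dF_N-\beta_r(t),\qquad I_2=\frac1N\sum_{i,j}(S-\kappa)(t_{ij})\,\eta_{ij},$$

$$I_3=\frac1N\sum_{i,j}S(t_{ij})(\hat U_i-U_i)Y_{ij}.$$

For $I_1$, take $g=\beta_r$ in (2) and integrate by parts twice. The boundary terms vanish by H2, so Lemma 1 and (7) give

$$I_1=-\lambda\int_0^1S''\beta_r''\,ds=-\lambda\int_0^1S\beta_r^{(4)}\,ds=\lambda\{b_r(t)+o(1)\}.$$

Therefore $(Nh)^{1/2}I_1\to\lambda_0b_r(t)$.

For $I_2$, the subjects are independent, and the $\eta_{ij}$ are centered with bounded second moments. Lemma 1 and H4 give

$$Nh\,EI_2^2\le C\|S-\kappa\|_\infty^2\,\frac hN\sum_im_i^2\to0 .$$

For $I_3$, we have

$$|I_3|\le\|\hat\Sigma^{-1}-\Sigma^{-1}\|\cdot\frac1N\sum_{i,j}|S(t_{ij})|\,|\mathbf X_iY_{ij}| .$$

The first factor is $O_p(n^{-1/2})$ because $\mathbf X$ has fourth moments. The second has expectation at most $C\int|S|\,dF_N$, which is bounded by Lemma 1, (6), and (B.1). Finally,

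$$Nh/n=(Nh^9)^{1/9}(Nn^{-9/8})^{8/9}\to0,$$

so $(Nh)^{1/2}I_3=o_p(1)$. ∎

*Proof of Theorem 2.* Write $T_n=\sum_i\xi_i$, where the $\xi_i=\sum_jw_{ij}\eta_{ij}$ are independent and centered. Then

$$\operatorname{var}T_n=\sum_i\sum_{j,j'}w_{ij}w_{ij'}E(\eta_{ij}\eta_{ij'}),$$

$$E(\eta_{ij}\eta_{ij'})=M^{(0)}(t_{ij},t_{ij'})+EU^2\,E\{\epsilon(t_{ij})\epsilon(t_{ij'})\}.$$

Replace $E(\eta_{ij}\eta_{ij'})$ by $M^{(1)}$ when $j=j'$ and by $M^{(2)}$ otherwise. By H5 and the continuity of $M^{(0)}$, the terms with both times within $h^{1/2}$ of $t$ change by a total of $o(1)\sum_iB_i^2=o(1)$. There are at most $\sum_im_i^2=O(N/h)$ other terms. By (6), each changes by at most $C(Nh)^{-1}\exp(-ch^{-1/2})$, so their total change is also $o(1)$. With (B.1), this gives

$$\operatorname{var}T_n=c_Kf(t)^{-3/4}M^{(1)}+a_nM^{(2)}+o(1). \tag{B.2}$$

By Minkowski's inequality and H6,

$$\sum_iE|\xi_i|^p\le C\sum_iB_i^p\le C\big(\max_iB_i\big)^{p-2}\sum_iB_i^2\to0 .$$

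Suppose that $a_n\to a$. If the limit of (B.2) is positive, Lyapunov's central limit theorem applies to $T_n$. If it is zero, $T_n\to0$ in probability. In both cases Theorem 1 gives (8).

In general, $|a_n|\le\sum_iB_i^2$ is bounded, and the same argument gives (8) along any subsequence on which $a_n\to a$. Hence (8) holds with $a_0$ along the whole sequence exactly when every limit point $a$ satisfies $aM^{(2)}=a_0M^{(2)}$. ∎

## APPENDIX C: PROOFS FOR SECTION 4

*Proof of Proposition 1.* By (6), $|w_{ij}|\le C(Nh)^{-1/2}\psi(t_{ij})$. By (7) and H4, $\int\kappa\,dF\to1$ and $hP/N\to a_0$.

(a) If $m_i\le m$, then $h\sum_im_i^2/N\le mh\to0$. Also $B_i\le Cm(Nh)^{-1/2}$ and $\sum_iB_i^2\le m\sum_{i,j}w_{ij}^2$, so H6 follows from (B.1). If $|s-s'|\ge\Delta_n$, then $\psi(s)\psi(s')\le e^{-\Delta_n/(2h_t)}$. Consequently,

$$\psi(s)\psi(s')\le e^{-\Delta_n/(4h_t)}\{\psi(s)\psi(s')\}^{1/2}\le e^{-\Delta_n/(4h_t)}\{\psi(s)+\psi(s')\}.$$

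Summing and using (B.1) gives $|a_n|\le Cm\,e^{-\Delta_n/(4h_t)}\to0$. Now apply Theorem 2.

(b) Let $\phi$ be $\kappa$ or $|\kappa|$. Then $\phi(s)=\int1\{s\le x\}\,\mu(dx)$, where $\mu=\phi(1)\delta_1-\phi'(x)\,dx$ has total variation at most $C/h$. Therefore

$$\frac hN\sum_i\sum_{j\ne j'}\phi(t_{ij})\phi(t_{ij'})=\frac hN\iint P(x,y)\,\mu(dx)\mu(dy)=\frac{hP}N\Big(\int\phi\,dF\Big)^2+o(1).$$

The choice $\phi=\kappa$ gives $a_n\to a_0$. The choice $\phi=|\kappa|$, together with (B.1), gives $\sum_iB_i^2=O(1)$. Theorem 2 applies.

(c) By Kolmogorov's theorem, $D_N=O_p(N^{-1/2})=o_p(h^2)$. Since $E\psi(t_{ij})^l\le Ch$ for $l\ge1$, expanding the power gives

$$EB_i^l\le C(Nh)^{-l/2}\{m_ih+(m_ih)^l\},\qquad l=2,4.$$

Thus $\sum_iEB_i^2=O(1)$ and

$$\sum_iEB_i^4\le C\{(Nh)^{-1}+h\max_im_i^2/N\}\to0 .$$

In particular, $\max_iB_i\to0$ in probability. Each of $\sum_iB_i^2$ and $a_n$ is a sum of independent terms, the $i$th bounded in absolute value by $B_i^2$, so both have variance tending to zero. Moreover, $Ea_n=(hP/N)(\int\kappa\,dF)^2\to a_0$.

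Every subsequence therefore has a further subsequence along which $D_N=o(h^2)$, H6, and $a_n\to a_0$ hold almost surely. Apply Theorem 2 conditionally on the times, and use bounded convergence of the conditional characteristic functions. ∎

*Proof of Proposition 2.* By Theorem 1, it suffices to consider $T_n=\sum_iW_i\zeta_i$, whose characteristic function is $\prod_i\cos(xW_i)$. If this converges to $e^{-vx^2/2}$, the convergence is uniform on compact sets. Its zero at $x=\pi/(2\max_i|W_i|)$ must then tend to infinity, so $\max_i|W_i|\to0$. Whenever $\max_i|W_i|\to0$,

$$\sum_i\log\cos(xW_i)=-\tfrac12x^2\{1+o(1)\}\sum_iW_i^2$$

for each fixed $x$. Both implications follow. ∎
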